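# An Inverse Theorem for the Local Outlier Factor, Before and After Random Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Local Outlier Factor (LOF) is used on the understanding that normal data scores close to 1. Random projection is used to compute it on the understanding that the data lies near a manifold. We determine when these two assumptions are equivalent, for the LOF defined from $k$-nearest-neighbour distances, data of polynomially bounded spread, and $k$ drawn log-uniformly from a long range. In any fixed dimension, few scores noticeably exceed 1 if and only if most neighbourhoods are close to uniform discs of integer dimension. For data of bounded growth in $\mathbb R^m$, a tolerance of $e^{-Cm}$ over a range of ratio $e^{Cm}$ forces this flatness, and both exponentials are necessary. For such data in arbitrarily high dimension, Gaussian projection to a dimension $t$ above the growth exponent obeys a dichotomy. Locally flat data has a vanishing proportion of outliers after projection, while data far from flat has scores above $1+c/t$ with probability above $c/t$. The constants are not explicit.

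**Keywords**—Anomaly detection; Intrinsic dimensionality; Random projection

## I. INTRODUCTION

De Vries, Chawla and Houle [1] compute the Local Outlier Factor [2] of very high dimensional data with the help of a random projection, which is intended to preserve density along an underlying manifold. Two questions lie behind this approach. Which data sets does LOF regard as normal? Which of them still look normal after projection? Our goal is to answer both without assuming that a manifold is present.

### A. Inliers vs. Manifolds

There are three natural ways to say that a point is ordinary.

- *Density based*: its $k$-nearest-neighbour distance is not much larger than those of its neighbours. This is what LOF tests.
- *Centroid based*: it lies near the centroid of its $k$ nearest neighbours.
- *Manifold based*: its neighbours are spread uniformly over a flat disc centred on it.

The first condition looks much the weakest, as it is a one-sided inequality that ignores directions. We show that in fixed dimension, under a spread bound, the three conditions are equivalent when imposed for most points and most $k$.

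### B. Example

Consider the $n=2^L$ points
$$Q_L=\Big\{\sum_{j=1}^L\sigma_j3^{-j}\mathbf e_j:\ \sigma_j\in\{0,1\}\Big\}\subset\mathbb R^L .$$
Their $k$-nearest-neighbour distances are within constant factors of $(k/n)^{\log_23}$, so $Q_L$ is a fractal of dimension $\log_32$. Its symmetry group is transitive, so every LOF score is exactly 1. In high dimension, then, data without local outliers need not resemble a manifold.

Now map $Q_L$ linearly into $\mathbb R^t$, $t\ge2$, by $\mathbf e_j\mapsto\mathbf e_{j\bmod t}$. If two points first differ in coordinate $j$, then coordinates $j,\dots,j+t-1$ of their difference are mapped isometrically. The remainder has length at most $\frac32 3^{-j-t}$ both before and after the map. All distances are therefore preserved within a factor $1\pm3^{1-t}$, and every score in the image is at most $1+3^{2-t}$.

For large $L$, we will see that no map of bounded distortion can do better than an error exponential in $t$, and that a Gaussian projection makes errors of order at least $1/t$.

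### C. Outlier Scores and Intrinsic Dimension

Earlier analyses argue from geometry to scores. Breunig et al. [2] bound LOF deep inside a cluster. Anderberg et al. [3] relate it to local intrinsic dimensionality, and Angiulli [4] studies its concentration as the dimension grows. Random projection is known to preserve smooth manifolds [5] and nearest neighbours in doubling sets [6]. We know of no earlier converse for LOF.

The closest converse results belong to geometric measure theory. Marstrand [7] and Preiss [8] showed that the existence of positive finite densities forces integer dimension and rectifiability. Kirchheim and Preiss [9] studied measures that give equal mass to all balls of equal radius centred on the support. Mattila and Preiss [10] studied measures with vanishing local centroids. Quantitative versions for Ahlfors regular measures appear in [11], [12]. These works concern a fixed ambient dimension and two-sided hypotheses.

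We borrow three ideas. The Taylor expansion of local moments along the support comes from [7], [8]. Averaging over scales and changing the base point come from [13], [14]. Lemma 3 begins with the semiconcavity of the distance to a measure [15].

### D. Contributions

Under the spread bound of Section II, we prove the following.

- In fixed dimension, scarcity of local outliers is equivalent to local flatness. Under a growth bound, the dependence on the ambient dimension is exponential, and this is sharp (Theorem 1).
- Under the same growth bound, the centroid condition forces flatness with no dependence on the ambient dimension (Theorem 2).
- Under the same growth bound, scarcity of outliers after Gaussian projection to a dimension above the growth exponent characterises flatness of the original data (Theorem 3).

The results concern most pairs $(p,k)$ over a long range of $k$. They make no claim about a single value of $k$. Flatness is local, and the dimension of the discs may vary with $p$ and $k$.

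## II. BACKGROUND

### A. Local Outlier Factor

Let $D\subset\mathbb R^m$ consist of $n$ points. For each $p\in D$, list the other points by distance from $p$, breaking ties arbitrarily. Let $N_k(p)$ be the first $k$ of them and $d_k(p)$ the distance to the $k$-th. Then $|d_k(p)-d_k(q)|\le|p-q|$. Real subscripts are rounded down, and $B(p,r)=\{q\in D:|p-q|\le r\}$.

*Definition 1:* The outlier factor and the centroid offset of $p$ are
$$LOF_k(p)=\frac1k\sum_{q\in N_k(p)}\frac{d_k(p)}{d_k(q)},\qquad v_k(p)=\frac1k\sum_{q\in N_k(p)}\frac{q-p}{d_k(p)} .$$

This is the form of LOF used in [1], often called simplified LOF.

A *window* is an interval $[a,b]$ with integers $1\le a<b<n$. Throughout, $p$ is uniform in $D$, and $s$ is independent of $p$ with $\log s$ uniform in $[\log a,\log b]$.

*Definition 2:* $D$ is *$\delta$-quiet* if $\Pr[LOF_s(p)>1+\delta]\le\delta$. If $D$ is random, the probability includes its randomness.

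### B. Intrinsic dimensionality

*Definition 3:* $D$ has *spread $M$* if $d_b(p)\le(b/a)^Md_a(p)$ for all $p$. It has *$(A,\alpha)$-growth* if
$$|B(p,\lambda d_k(p))|\le A\lambda^\alpha k\qquad\text{for all }p\in D,\ k\in[a,b],\ \lambda\ge1 .$$

The spread bound holds whenever $b/a$ is at least a fixed power of $n$ and the aspect ratio of $D$ is polynomial in $n$. When distances from each point are distinct, $(a,2,\Delta)$-expansion in the sense of [1], [16] gives $(2\Delta,\log_2\Delta)$-growth.

*Definition 4:* $N_k(p)$ is an *$\epsilon$-disc* if the uniform distribution on $\{(q-p)/d_k(p):q\in N_k(p)\}$ is within earth mover's distance $\epsilon$ of the uniform distribution on the unit ball of a nonzero linear subspace. $D$ is *$\epsilon$-flat* if $N_s(p)$ is an $\epsilon$-disc with probability at least $1-\epsilon$.

An $\epsilon$-disc satisfies $|v_k(p)|\le\epsilon$.

### C. Sequences of data sets

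We argue with sequences of possibly random data sets for which $b/a\to\infty$, and suppress the sequence index. We write $X=O_P(Y)$ if $X/Y$ is bounded in probability.

The laws of $s$ and $\lambda s$ differ by at most $|\log\lambda|/\log(b/a)$ in total variation. We call the replacement of one by the other *shifting*. In particular $s\to\infty$ in probability, and for fixed $\lambda$ the event $\lambda s\notin[a,b]$ may be ignored.

A sequence is *regular* if it satisfies the following two conditions.

- **(R1)** $d_{\lambda s}(p)/d_s(p)=O_P(1)$ for every fixed $\lambda$.
- **(R2)** $\lim_{\lambda\to\infty}\limsup\Pr[d_{\lambda s}(p)\le Rd_s(p)]=0$ for every fixed $R$.

By shifting and iteration, it suffices to check (R2) for one $R>1$. The growth bound implies (R2).

The spread bound implies (R1). Indeed, telescoping shows that the expectation of $\log(d_{Ts}(p)/d_s(p))$ on the event $Ts\le b$ is at most $M\log T$. Thus, for $T\ge2$ with $\log T=o(\log(b/a))$,
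$$\log\big(d_{Ts}(p)/d_s(p)\big)=O_P(\log T).\tag{1}$$

## III. FROM OUTLIER SCORES TO CENTROIDS

### A. Agreement of $k$-nearest-neighbour distances

We first turn the one-sided bound on LOF into a two-sided bound on individual neighbours. Put
$$w_k(p,q)=\frac{d_k(p)-d_k(q)}{d_k(p)+d_k(q)},\qquad e_k(p)=\frac1k\sum_{q\in N_k(p)}|w_k(p,q)| .$$

*Lemma 1:* If $D$ is $\delta$-quiet and $q$ is uniform in $N_s(p)$, then $\mathbb E\,w_s(p,q)^2\le4\delta$.

*Proof:* Suppose $q\in N_k(p)$ and $w_k(p,q)<0$. Then $|p-q|\le d_k(p)<d_k(q)$, so $p\in N_k(q)$. Every negative term is thus cancelled by its reverse, and $\mathbb Ew\ge0$.

Next,
$$\frac{d_k(p)}{d_k(q)}=\frac{1+w}{1-w}\ge1+2w+w^2 .$$
The average of $2w+w^2$ over $N_k(p)$ is therefore at most $\min\{LOF_k(p)-1,\,3\}$. Taking expectations gives $\mathbb Ew^2\le\delta+3\delta$. ∎

In particular $\mathbb Ee_s(p)\le2\sqrt\delta$. We have $e_j/j\le2\int_j^{j+1}e_\sigma\,d\sigma/\sigma$. Fubini's theorem on the event $[s/T,2Ts]\subset[a,b]$ then gives, for $T$ as in (1),
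$$\sum_{s/T\le j\le Ts}\frac{e_j(p)}j=O_P(\sqrt\delta\log T).\tag{2}$$

In fixed dimension, quiet data controls its own expansion.

*Lemma 2:* A sequence in a fixed $\mathbb R^m$ that is $\delta$-quiet with $\delta\to0$ satisfies (R2).

*Proof:* Fix $D$ and $s$, and let $k=\lfloor s\rfloor$ and $h=\lfloor s/\lambda\rfloor$. Link $p$ to $q$ if $q\in N_k(p)$ and $\frac12\le d_k(p)/d_k(q)\le2$. Call $p$ bad if it has at least $k/2$ links and $d_h(p)>d_k(p)/2$.

The bad points linked to a given $q$ lie within $2d_k(q)$ of it. Cover this ball by $C_m$ sets of diameter $d_k(q)/4$. If such a set contains one of these points $p$, then its data points lie in $B(p,d_k(p)/2)$, which has at most $h$ elements. Counting links shows that the proportion of bad points is at most $2C_mh/k\le4C_m/\lambda$.

By Lemma 1, $p$ has at least $k/2$ links with probability tending to 1. Hence $\limsup\Pr[d_{s/\lambda}(p)>d_s(p)/2]\le4C_m/\lambda$, and shifting gives (R2). ∎

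### B. Centroids at different scales

The next lemma says that centroid offsets at well-separated scales cannot point in similar directions. A space of low dimension has room for only a few such vectors.

*Lemma 3:* For $h\le k$, with all quantities evaluated at $p$,
$$\langle v_h,v_k\rangle\le\frac{d_h}{d_k}+\frac{2kd_k}{hd_h}\sum_{j=h}^k\frac{e_j}j .$$

*Proof:* For $x\in D$ let $S(x)=\sum_{j\le k}d_j(x)^2$. This is the least sum of squared distances from $x$ to $k+1$ points of $D$. Using the set $N_k(p)\cup\{p\}$,
$$S(q)\le S(p)-2kd_k\langle v_k,q-p\rangle+(k+1)|q-p|^2 .$$
In $S(p)-S(q)$, each term with $j<h$ is at most $d_h^2$. Each remaining term is at most $4d_k^2|w_j(p,q)|$. So for $q\in N_h(p)$,
$$2kd_k\langle v_k,q-p\rangle\le2kd_h^2+4d_k^2\sum_{j=h}^k|w_j(p,q)| .$$
Average over $q\in N_h(p)$. Since $N_h(p)\subseteq N_j(p)$, the average of $|w_j|$ is at most $je_j/h$. Divide by $2kd_kd_h$ and use $j/k\le k/j$. ∎

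*Lemma 4:* Consider a $\delta$-quiet sequence with $\delta\to0$. Suppose that either

1. $m$ is fixed and (R1) holds, or
2. the spread and growth parameters are fixed and $m=o(\min\{\log(1/\delta),\log(b/a)\})$.

Then the sequence is regular, and $v_s(p)\to0$ in probability.

*Proof:* Regularity follows from Lemma 2 and Section II-C.

Let $k_i=\lfloor2^is\rfloor$ for $1\le i\le N$, and let $K$ be the Gram matrix of the vectors $v_{k_i}(p)$. Its entries lie in $[-1,1]$ and have nonnegative sum. Hence
$$\sum K_{ij}^2\le\sum|K_{ij}|\le2\sum\max\{K_{ij},0\}.$$
Its rank is at most $m$, so $(\operatorname{tr}K)^2\le m\sum K_{ij}^2$. Lemma 3 now gives
$$\Big(\frac1N\sum_i|v_{k_i}|^2\Big)^2\le\frac{4m}{N^2}\sum_{i\le j}\frac{d_{k_i}}{d_{k_j}}+m\,2^{N+2}\,\frac{d_{k_N}}{d_{k_1}}\sum_{j=k_1}^{k_N}\frac{e_j}j .\tag{3}$$
By shifting, the average on the left has expectation $\mathbb E|v_s|^2+O(N/\log(b/a))$.

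In the first case, fix $N$. The last term of (3) tends to 0 in probability by (R1) and (2). By (R2), $\limsup\mathbb E[d_{k_i}/d_{k_j}]$ tends to 0 as $j-i\to\infty$. Letting $N\to\infty$ proves the claim.

In the second case, choose $N$ with $m=o(N)$ and $N=o(\min\{\log(1/\delta),\log(b/a)\})$. By the growth bound, $d_{k_i}/d_{k_j}$ decays geometrically in $j-i$, so the first term is $O(m/N)$. By (1) and (2), the last term is at most $e^{O_P(N)}\sqrt\delta$. Both tend to 0. ∎

## IV. FROM CENTROIDS TO DISCS

### A. Limits of neighbourhoods

As $m$ may be unbounded, we work in the Hilbert space $\ell_2$. Let $\mathcal M$ be the space of Borel measures on $\ell_2$ that are finite on bounded sets. Convergence is tested against bounded continuous functions of bounded support. This is a Polish space [17, Ch. 4], and its topology is given by the metric
$$\beta(\mu,\mu')=\sum_{R\ge1}2^{-R}\min\Big\{1,\ \sup_f\Big|\int f\,d\mu-\int f\,d\mu'\Big|\Big\},$$
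where $f$ ranges over the 1-Lipschitz functions that vanish for $|z|\ge R$. The metric is invariant under orthogonal maps.

Given a linear isometry $U:\mathbb R^m\to\ell_2$, the *blow-up* at $(p,s)$ is the measure $\mu$ with mass $1/s$ at each point $U(q-p)/d_s(p)$, $q\in D$.

*Lemma 5:* In a regular sequence, fix $\lambda\ge1$ and let $q$ be uniform in $N_{\lambda s}(p)$. Any property of $(D,p,s)$ that holds with probability tending to 1 does so for $(D,q,s)$ as well. Moreover, $d_s(q)/d_s(p)$ and its reciprocal are $O_P(1)$.

*Proof:* Call $p$ typical if $|B(p,2d_{\lambda s}(p))|\le\Lambda s$. By (R2), this has probability arbitrarily close to 1 for a large constant $\Lambda$.

Fix $D$, $s$ and $q$. Among the typical $p$ with $q\in N_{\lambda s}(p)$, let $p_0$ maximise $d_{\lambda s}$. All of them lie in $B(p_0,2d_{\lambda s}(p_0))$, so there are at most $\Lambda s$. On the typical event, the law of $q$ is therefore at most $2\Lambda$ times the uniform law. This proves the first claim, and shows that $O_P$ bounds also pass from $p$ to $q$.

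Finally, $d_s(q)\le d_s(p)+d_{\lambda s}(p)$, and $d_{\Lambda s}(q)>d_s(p)$ when $p$ is typical. Apply (R1) at $p$ and at $q$. ∎

*Lemma 6:* For a regular sequence, $U$ can be chosen randomly so that a subsequence of the blow-ups converges in distribution. Almost surely, any such limit $\nu$ has infinite mass, has $0$ in its support, and has no atom at $0$.

*Proof:* Draw points independently as follows. Choose $j\ge1$ with probability $2^{-j}$, and then a uniform point of $N_{\min\{2^js,n-1\}}(p)$. By Gram–Schmidt, choose $U$ so that for every $L$ the displacements from $p$ of the first $L$ draws are mapped into the span $E_L$ of the first $L$ coordinates.

Fix $R$ and $\eta>0$. By (R2), the mass of $\{|z|\le R\}$ is $O_P(1)$. By (R2) and Lemma 5, a uniform $q\in N_{\lambda s}(p)$ satisfies $s/|B(q,\eta d_s(p))|=O_P(1)$. For a large constant $j$, that ball lies in $N_{2^js}(p)\cup\{p\}$ with probability close to 1. So for a large constant $L$, it contains one of the first $L$ draws with probability close to 1.

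Thus, with probability close to 1, all but $\eta$ of the mass of $\{|z|\le R\}$ lies within $\eta$ of $E_L$. Bounded subsets of $E_L$ are precompact, so Prokhorov's theorem gives tightness.

Infinite mass and the absence of an atom at $0$ follow from (R1) and shifting. That $0$ lies in the support follows from (R2) and shifting. ∎

In the remaining lemmas of this section, the sequence is regular and $\mu\to\nu$ in distribution. Let $V$ be the closed linear span of $\operatorname{supp}\nu$.

*Lemma 7:* Let $\mathcal A\subset\mathcal M$ be closed and invariant under orthogonal maps and dilations. If $\nu\in\mathcal A$ almost surely, then almost surely $\nu(\cdot+y)\in\mathcal A$ for every $y\in\operatorname{supp}\nu$.

*Proof:* The distance $\beta(\mu,\mathcal A)$ depends only on $(D,p,s)$ and tends to 0 in probability. By Lemma 5, the same holds for the blow-up at a uniform $q\in N_{\lambda s}(p)$.

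Let $y$ be the atom of $\mu$ that represents $q$. Up to an orthogonal map, $\mu(\cdot+y)$ is the blow-up at $q$ dilated by $d_s(q)/d_s(p)$. Dilations by factors in a compact subset of $(0,\infty)$ are uniformly equicontinuous for $\beta$. Hence $\beta(\mu(\cdot+y),\mathcal A)\to0$ in probability.

Since $\lambda$ is arbitrary, (R2) gives $\int f(y)\,\beta(\mu(\cdot+y),\mathcal A)\,d\mu(y)\to0$ for every bounded continuous $f\ge0$ of bounded support. This functional is continuous on $\mathcal M$, so it vanishes at $\nu$. Its integrand is continuous in $y$, and the lemma follows. ∎

Because the scale is random, $\nu$ cannot lose directions as we zoom in on the origin.

*Lemma 8:* Almost surely, $\nu$ has the following property. Let $H_1:V\to V$ be a nonzero multiple of the identity plus a compact operator, and let $H_2$ be any bounded linear map defined on $V$. Suppose that $H_1y$ and $H_2y$ are $O(|y|^2)$ as $y\to0$ in $\operatorname{supp}\nu$. Then $\dim V<\infty$ and $H_1=H_2=0$.

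*Proof:* By Lemma 6, the function
$$F(\rho)=\int(1-|z|/\rho)_+\,d\nu(z)\tag{4}$$
increases continuously and strictly from $0$ to $\infty$. Define $\rho_\lambda$ by $F(\rho_\lambda)=\lambda$. Normalise the operator $\int(1-|z|/\rho_\lambda)_+\,z\otimes z\,d\nu$ to have trace 1, and let $\tau_j(\lambda)$ be the sum of its eigenvalues after the $j$ largest.

This functional is continuous at $\nu$. Evaluated on $\mu$, it depends only on $(D,p,\lambda s)$. By shifting, the law of $\tau_j(\lambda)$ in the limit does not depend on $\lambda$.

Let $\mathcal E_j$ be the event that $\tau_j(1/i)\to0$ as $i\to\infty$. Fatou's lemma gives $\Pr[\mathcal E_j]\le\Pr[\tau_j(\Lambda)\le\eta]$ for all $\Lambda,\eta>0$. Letting $\eta\to0$ and then $\Lambda\to\infty$ yields $\Pr[\mathcal E_j]\le\Pr[\dim V\le j]$. Since $\dim V\le j$ implies $\mathcal E_j$, the two events agree almost surely, for every $j$.

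The map $(H_1,H_2)$ has closed range and a kernel $W\subseteq V$ of finite dimension $j$. Hence $\operatorname{dist}(y,W)=O(|y|^2)$ on the support, and $\tau_j(\lambda)=O(\rho_\lambda^2)$ as $\lambda\to0$. So $\mathcal E_j$ holds, $\dim V\le j$, and $W=V$. ∎

### B. Flatness

Call a measure *centred* if $\int\phi(|z|^2)\,z\,d\nu(z)=0$ for every smooth compactly supported $\phi$ on $[0,\infty)$. Call it *flat* if it is a positive multiple of Lebesgue measure on a subspace of finite dimension $d\ge1$.

*Lemma 9:* If $v_s(p)\to0$ in probability, then $\nu$ is almost surely centred. If $\nu$ is almost surely centred, then it is almost surely flat.

*Proof:* Let $Z_k=\sum_{q\in N_k(p)}(q-p)/(sd_s(p))$. By shifting and (R1), $Z_{\lambda s}\to0$ for each fixed $\lambda$. For $k\le\Lambda s$, the increments of $Z_k$ are uniformly $O_P(1/s)$. A finite grid of values $\lambda$ therefore gives $\max_{k\le\Lambda s}|Z_k|\to0$. Summation by parts and (R2) prove the first claim.

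For the second claim, Lemma 7 shows that
$$g_\phi(y)=\int\phi(|z-y|^2)(z-y)\,d\nu(z)$$
vanishes on $\operatorname{supp}\nu$ for every $\phi$. By Taylor's theorem, $H_\phi y=O(|y|^2)$ there, where
$$H_\phi=\int\big(\phi(|z|^2)I+2\phi'(|z|^2)\,z\otimes z\big)\,d\nu(z).$$
The second summand integrates to a compact operator. Apply Lemma 8 with $H_1=H_{\phi_0}$, where $\int\phi_0(|z|^2)\,d\nu>0$, and with $H_2=H_\phi$. We find that $d=\dim V$ is finite and that every $H_\phi$ vanishes on $V$.

Let $J(\rho)=\int\phi(|z|^2/\rho^2)\,d\nu$. The vanishing of the trace of $H_{\phi(\cdot/\rho^2)}$ on $V$ reads $\rho J'(\rho)=d\,J(\rho)$. Hence the ball of radius $r$ about $0$ has mass $cr^d$, for some $c>0$.

In particular, the function (4) satisfies $F(\rho)F(4\rho)=F(2\rho)^2$ for all $\rho$. This condition is closed and invariant. By Lemma 7, it also holds for the function $F_y$ centred at any $y\in\operatorname{supp}\nu$. So $F_y(2^j\rho)$ and $F(2^j\rho)$ are geometric sequences in $j$. Their ratio tends to 1, so $F_y=F$. Differentiating $\rho F_y(\rho)$ shows that every ball of radius $r$ centred on the support has mass $cr^d$.

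It follows that $\nu$ is absolutely continuous on $V$. By Lebesgue differentiation, its density is $c/\omega_d$ almost everywhere on its support, where $\omega_d$ is the volume of the unit ball. The masses of the balls about $0$ then force the support to be all of $V$. ∎

*Lemma 10:* Suppose $\nu$ is almost surely flat. Then for each $\epsilon>0$ the data sets are eventually $\epsilon$-flat, and $LOF_s(p)\to1$ in probability. Also $d_{\lambda s}(p)/d_s(p)\to\lambda^{1/\dim V}$ in distribution.

*Proof:* By Skorokhod's theorem we may assume $\beta(\mu,\nu)\to0$ almost surely. A flat measure gives no mass to spheres, so the unit ball has $\nu$-mass 1. The assertion about $d_{\lambda s}$ follows.

The rescaled neighbourhood converges to the uniform distribution on the unit ball of $V$. An orthonormal basis of $V$ can be approximated by orthonormal vectors in the span of $\operatorname{supp}\mu$. This gives the required disc in $\mathbb R^m$.

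Convergence in $\beta$ controls the masses of balls uniformly over bounded sets of centres. Hence eventually $d_s(q)\ge d_s(p)/4$ for all $q\in N_s(p)$. Furthermore, $d_s(q)/d_s(p)\to1$ uniformly over those $q$ whose atoms lie within $o(1)$ of $V$. These make up a proportion $1-o(1)$ of $N_s(p)$, so $LOF_s(p)\to1$. ∎

### C. The inverse theorem

*Theorem 1:* Fix $M,A,\alpha$, and consider data sets $D\subset\mathbb R^m$ with spread $M$ and $(A,\alpha)$-growth.

1. For every $\epsilon>0$ there is $C$, independent of $m$ and $D$, such that if $b/a\ge e^{Cm}$ and $D$ is $e^{-Cm}$-quiet, then $D$ is $\epsilon$-flat.
2. For every $\delta>0$ there is $\eta>0$, independent of $m$ and $D$, such that if $b/a\ge1/\eta$ and $D$ is $\eta$-flat, then $D$ is $\delta$-quiet.

If $C$ and $\eta$ may depend on $m$, both statements hold without the growth bound.

*Proof:* If the first statement fails, take counterexamples with $C\to\infty$, keeping $m$ fixed if growth is not assumed. By Lemma 4, the sequence is regular and $v_s(p)\to0$. By Lemmas 6, 9 and 10, a subsequence is eventually $\epsilon$-flat, a contradiction.

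If the second statement fails, take counterexamples with $\eta\to0$. Then $v_s(p)\to0$. Under the growth bound, the sequence is regular. Without it, $m$ is fixed, and with probability tending to 1 a proportion at least $4^{-m}/2$ of $N_s(p)$ lies within $d_s(p)/2$ of $p$. This gives (R2), so the sequence is again regular. Lemmas 6, 9 and 10 give $LOF_s(p)\to1$ along a subsequence, a contradiction. ∎

The ambient dimension entered the first statement only through Lemma 4. Starting from the centroid offset removes it.

*Theorem 2:* For all $M,A,\alpha$ and $\epsilon>0$ there is $\eta>0$ with the following property. In any dimension, a data set with spread $M$, $(A,\alpha)$-growth, $b/a\ge1/\eta$ and $\mathbb E|v_s(p)|\le\eta$ is $\epsilon$-flat.

*Proof:* Apply Lemmas 6, 9 and 10 to counterexamples with $\eta\to0$. ∎

We also obtain a quantitative analogue of Marstrand's theorem.

*Corollary 1:* Let $\gamma>0$ be a non-integer and let $\kappa\ge1$. There is $C$ with the following property. Suppose that $D\subset\mathbb R^m$ has $n\ge e^{Cm}$ points and that, in some unit of length, $\kappa^{-1}\le d_k(p)/k^{1/\gamma}\le\kappa$ for all $p$ and $k$. Then $D$ is not $e^{-Cm}$-quiet on $[1,n-1]$.

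*Proof:* The hypothesis bounds both spread and growth. By Lemmas 4, 6 and 9, counterexamples with $C\to\infty$ would have a flat limit, of some integer dimension $d$. By Lemma 10, $\lambda^{1/d-1/\gamma}\in[\kappa^{-2},\kappa^2]$ for all $\lambda$. This forces $d=\gamma$. ∎

Lemmas 9 and 10 likewise show that, for large $L$ and a fixed small $\epsilon$, neither $Q_L$ nor its images from Section I-B are $\epsilon$-flat. The image in $\mathbb R^m$ is $3^{2-m}$-quiet on arbitrarily long windows. The set $Q_m$ is $0$-quiet on $[1,2^m-1]$. So neither occurrence of $Cm$ in Theorem 1 can be replaced by $o(m)$.

The spread bound is also needed. The sets $\{\sum_{j\le L}\sigma_j\theta^j\}\subset\mathbb R$ have all scores $1+O(\theta)$ as $\theta\to0$, yet each neighbourhood consists of at most two tight clusters.

## V. LOF UNDER RANDOM PROJECTION

Let $G$ be a $t\times m$ matrix with independent $N(0,1/t)$ entries, where $t>\alpha$. Primes denote quantities computed in the projected set $GD$. In the two lemmas below, the original data sets have spread $M$ and $(A,\alpha)$-growth, and $\mu\to\nu$ in distribution.

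We may write $G=\Gamma U$, where $\Gamma$ is an independent $t\times\infty$ Gaussian matrix of the same kind. For each $z\in\ell_2$, the vector $\Gamma z$ is defined almost surely. We have $|\Gamma z|^2=|z|^2\chi$, where $t\chi$ is chi-squared with $t$ degrees of freedom. The standard lower tail bound gives
$$\Pr[\,|\Gamma z|\le R\,]\le(2R/|z|)^t.\tag{5}$$
Summing over dyadic shells, for $T\ge2R\ge2$,
$$\mathbb E_\Gamma\,\mu\{z:|z|>T,\ |\Gamma z|\le R\}=O\big(T^\alpha(2R/T)^t\big).\tag{6}$$
In particular $\mathbb E_\Gamma\,\mu\{|\Gamma z|\le R\}=O(R^\alpha)$. The same bounds hold for $\nu$.

### A. Fixed target dimension

*Lemma 11:* Let $t$ be fixed. Then $GD$ is $\delta$-quiet for some $\delta\to0$ if and only if $\nu$ is almost surely flat.

*Proof:* We first show that the image measures $\Gamma\mu$ converge in distribution to $\Gamma\nu$. Let $f$ be Lipschitz with compact support in $\mathbb R^t$. By (6), a continuous cutoff at $|z|\approx T$ changes $\int f(\Gamma z)\,d\mu$ by $O(T^{\alpha-t})$ in expectation. By tightness, truncating $z$ to its first $L$ coordinates then causes an error that is small in probability for large $L$. The truncated integral is continuous in the measure, and the same estimates hold for $\nu$. This proves convergence.

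Almost surely, $\Gamma\nu$ is locally finite, has infinite mass, and has no atom at $0$. Hence the sequence $GD$ is regular, and $d'_s(p)/d_s(p)$ and its reciprocal are $O_P(1)$. The subsequential limits of its blow-ups are therefore dilations of $\Gamma\nu$. By Lemmas 4, 9 and 10, $GD$ is $\delta$-quiet with $\delta\to0$ if and only if $\Gamma\nu$ is almost surely flat.

If $\nu$ is flat, the growth bound gives $\dim V\le\alpha<t$. Then $\Gamma$ is almost surely injective on $V$, and $\Gamma\nu$ is flat.

Conversely, suppose $\Gamma\nu$ is almost surely flat. By the bound $O(R^\alpha)$ and Fatou's lemma, its dimension is at most $\alpha<t$. If $\dim V\ge t$, the linearly independent $t$-tuples would have positive $\nu^{\otimes t}$-measure. Their images would almost surely be independent, which is impossible. So $\dim V<t$ and $\Gamma$ is injective on $V$. Thus $\nu$ is flat. ∎

### B. Growing target dimension

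As $t$ grows, the distortion caused by $G$ shrinks, and we examine its leading term.

*Lemma 12:* If $t\to\infty$ and $GD$ is $\delta$-quiet with $t\delta\to0$, then $\nu$ is almost surely flat.

*Proof:* Fix $0<\eta<1<R$ and a smooth $\psi$ that is constant on $[0,9\eta^2]$ and zero on $[R^2,\infty)$. Rescale so that $d_s(p)=1$. For an atom $y$ of $\mu$ with $0<|y|\le\eta/2$, representing $q\in D$, put
$$X(y)=\int\big[\psi(|\Gamma z|^2)-\psi(|\Gamma(z-y)|^2)\big]\,d\mu(z)=\frac1s\sum_j\big[\psi(d_j'(p)^2)-\psi(d_j'(q)^2)\big].$$

*Step 1: $X$ is small.* Since $\chi\to1$, the atoms $y$ with $|\Gamma y|>\eta$ have total mass tending to 0. For the others, the $j$-th term vanishes unless $2\eta<d'_j(p)<R+\eta$. In that case $q\in N'_j(p)$. The term is then $O(|w'_j(p,q)|)$, because $\psi(e^{2x})$ is bounded and Lipschitz in $x$.

By (R2), the convergence $\chi\to1$, and (6), all such $j$ lie in $[s/\Lambda,\Lambda s]$ with probability close to 1 when $\Lambda$ is large. The integral of $|X|$ over these atoms is then $O(s^{-2}\sum_j j\,e'_j(p))$, which is $O_P(\sqrt\delta)$ by (2). Therefore
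$$\mathbb E\int_{|y|\le\eta/2}\min\{1,\sqrt t\,|X(y)|\}\,d\mu(y)\to0.\tag{7}$$

*Step 2: moments of $X$.* By the Gaussian Poincaré inequality, $\psi(|\Gamma z|^2)$ has standard deviation $O\big(t^{-1/2}|z|\Pr[|\Gamma z|\le R]^{1/2}\big)$. By (5) and the growth bound, the variance of $\sqrt tX(y)$ over $\Gamma$ is uniformly bounded for large $t$.

For coordinate vectors $u,u'$, the variable $\sqrt t\,(\langle\Gamma u,\Gamma u'\rangle-\langle u,u'\rangle)$ has bounded fourth moment. By uniform integrability, (7) remains true when $\sqrt tX(y)$ is replaced by $\mathbb E_\Gamma X(y)$ or by $t\operatorname{Cov}_\Gamma(X(y),\langle\Gamma u,\Gamma u'\rangle)$.

Conditioning on $\Gamma z$ and integrating by parts gives
$$t\operatorname{Cov}\big(\psi(|\Gamma z|^2),\langle\Gamma u,\Gamma u'\rangle\big)=2\langle z,u\rangle\langle z,u'\rangle\,\mathbb E[\chi\,\psi'(|z|^2\chi)].$$
Now pass to the limit, using $\chi\to1$ and controlling large $z$ by (5). Almost surely, both of the functions
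$$\Phi(y)=\int\psi(|z-y|^2)\,d\nu(z),\qquad\Psi(y)=\int\psi'(|z-y|^2)\,(z-y)\otimes(z-y)\,d\nu(z)$$
are constant on $\{y\in\operatorname{supp}\nu:|y|<\eta/2\}$.

*Step 3: $\nu$ is centred.* Let $g=\int\psi'(|z|^2)\,z\,d\nu\in V$. Expanding $\Psi(y)g$ and $\Phi(y)$ at $0$ shows that
$$H_1y=|g|^2y+\langle g,y\rangle g+2\int\psi''(|z|^2)\langle z,y\rangle\langle z,g\rangle\,z\,d\nu,\qquad H_2y=\langle g,y\rangle$$
are both $O(|y|^2)$ on the support. If $g\ne0$, Lemma 8 applies and gives $H_2=0$ on $V$. This contradicts $H_2g=|g|^2$, so $g=0$.

The derivative $\psi'$ can be any smooth function with compact support in $(0,\infty)$. Taking a countable dense family shows that $\nu$ is almost surely centred. Lemma 9 completes the proof. ∎

Together, the two lemmas give the dichotomy for random projection.

*Theorem 3:* Fix $M,A,\alpha$. Consider data sets $D$ of any ambient dimension, with spread $M$ and $(A,\alpha)$-growth, and Gaussian projections $G$ to dimension $t>\alpha$.

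1. For every $\epsilon>0$ there is $c>0$, independent of $m$, $t$ and $D$, such that if $b/a\ge1/c$ and $D$ is not $\epsilon$-flat, then
$$\Pr\big[LOF'_s(p)>1+c/t\big]>c/t .$$
2. For every $t$ and $\delta>0$ there is $\eta>0$, independent of $m$ and $D$, such that if $b/a\ge1/\eta$ and $D$ is $\eta$-flat, then $GD$ is $\delta$-quiet.

*Proof:* For the first statement, take counterexamples with $c\to0$. Pass to a subsequence along which the blow-ups converge and $t$ is either constant or tends to infinity. By Lemma 11 or Lemma 12, the limit is flat. This contradicts Lemma 10.

For the second statement, take counterexamples with $\eta\to0$. By Lemmas 6 and 9, a subsequence has a flat limit. This contradicts Lemma 11. ∎

## VI. CONCLUSION

For data of polynomial spread in fixed dimension, expecting inliers to score near 1 across a long range of $k$ is equivalent to a local manifold hypothesis. In high dimension the equivalence fails at an exponential rate, and fractals can pass the LOF test. For data of bounded growth, Gaussian projection restores it.

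Consequently, a projection creates spurious outliers in any such data set that is quiet but far from flat. This gives a structural reason for the choice made in [1] to evaluate LOF in the original space.

Explicit constants, the optimal power of $t$ in Theorem 3, and the reachability-based LOF of [2] are not settled here.
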